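\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[pdfborder={0 0 0}]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of Truthfulness for a Biparameter Learning Mechanism in Online Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider TD-UCB, a mechanism of Bhat, Padmanabhan, Jain and Narahari that shares a stream of divisible jobs among crowd workers with private costs while estimating their speed and reliability. Their main theorem states that the mechanism is dominant strategy incentive compatible and ex-post individually rational. We derive both properties from one identity. A worker's utility is a sum with one term for each rival he underbids, the terms do not depend on his bid, and the truthful bid collects all the positive terms and no negative one. The proof needs no classification of misreports, no optimality of the greedy allocation and no payment integral. As in the original definitions, the guarantee is for each job after any history. We show by an example that incentive compatibility does not extend to the utility summed over all jobs.
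\end{abstract}

\section{Introduction}
A requester who hires from a crowd usually knows neither what the workers' effort costs them nor how much work each can safely be given. The first has to be elicited and the second learnt.

Suppose, for example, that a long recording must be transcribed every day. From past performance, the requester estimates how much of it each worker can finish on time with little risk of error. She collects bids and hands out the work from the lowest bidder upwards. Each worker is paid what his part would have cost had he stayed away. This is the TD-UCB mechanism of Bhat et al.~\cite{BPJN}. Their main result \cite[Theorem 1]{BPJN} is that it is dominant strategy incentive compatible (DSIC) and ex-post individually rational (IR). Their proof follows a misreporting worker through the ranking and ends in eleven cases.

In this paper we look at a misreport from the side of a rival. The rival's share depends only on the total capacity ranked ahead of him. It therefore takes at most two values as the misreporting worker varies his bid, and the theorem follows almost at once. Our contributions are as follows.

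\begin{enumerate}[leftmargin=*]
\item \emph{\textbf{Each job, any history:}} We give a short, self-contained proof that TD-UCB is DSIC and IR (Theorem~\ref{thm:main}). It starts from the payment formula of \cite{BPJN}. It covers arbitrary estimates, tied bids, and workers without whom the job cannot be finished.
\item \emph{\textbf{Many jobs, far-sighted workers:}} The proof in \cite{BPJN} closes by asserting that manipulation for the sake of later jobs reduces to the same cases. This goes beyond the definitions of that paper, and we show that such manipulation can in fact pay. A fixed underbid can raise a worker's expected total utility over $T$ jobs by $\Omega(T)$ (Theorem~\ref{thm:long}).
\end{enumerate}
The regret bounds of \cite{BPJN} are separate results, which we neither use nor reprove.

\section{Previous Work}
The related literature falls into two groups, according to whether the mechanism has anything to learn.

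Without learning, there are two general methods for proving truthfulness, and either can be applied to one job of TD-UCB. The first is that of Vickrey, Clarke and Groves (VCG) \cite{Vickrey,Clarke,Groves}, whose resemblance to TD-UCB is noted in \cite[Remark 4]{BPJN}. One proves that the greedy allocation minimizes reported cost and identifies the payment with the pivot payment. One then invokes optimality once for DSIC and again for IR. The second is that of Myerson \cite{Myerson} and Archer and Tardos \cite{AT}. One proves that the allocation is monotone, identifies the payment with an integral of the allocation curve, and shows that such payments are truthful. Bhat, Jain, Gujar and Narahari \cite[Theorem 3]{BJGN} take this route to Bayesian incentive compatibility for a payment of the same form as the one studied here. They also sketch a unit-by-unit argument for DSIC.

Closest to our proof is the classical analysis of the multi-unit Vickrey auction \cite{Vickrey,Krishna}, which sorts the competing units and matches each unit won to the bid it displaces. Ausubel's clinching auction \cite{Ausubel}, extended to matroids by Bikhchandani et al.~\cite{BVSV}, produces the same prices dynamically. The principle that a bid merely accepts or declines prices set by others is Vickrey's. Our weight $w_j$ below equals the amount a worker would clinch when rival $j$ leaves a procurement version of Ausubel's auction.

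With learning, a bid also affects the data that the mechanism collects. Babaioff et al.~\cite{BSS} and Devanur and Kakade \cite{DK} show how severely this restricts truthful bandit mechanisms. Kandasamy et al.~\cite{KGJS} and Chen et al.~\cite{CFZ} point out that truthfulness in each round does not by itself give truthfulness over the horizon.

Relative to the first group, what we contribute is a shorter derivation. Every route has to connect the recursive payment formula of \cite{BPJN} with the allocation rule, as we do in Lemma~\ref{lem:ext}. After that step we need no optimization problem, allocation curve or matching of units. We use only that the shares sum to one and that a share is a nonincreasing function of the capacity ahead of it. Relative to the second group, we show that the known danger does materialize for TD-UCB.

\section{The Model}
We work in the setting of \cite{BPJN}. Jobs $t=1,\dots,T$ arrive one after another and are shared among the workers $N=\{1,\dots,n\}$.

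\begin{enumerate}[leftmargin=*]
\item \textbf{Job Parameters.} A job has size $1$ and may be split arbitrarily. Each part must be finished within an expected time $D$, with failure probability at most $\varepsilon$.
\item \textbf{Worker Parameters.}
\begin{enumerate}
\item \emph{Cost:} A fraction $x$ of a job costs worker $j$ the amount $c_jx$, where $c_j\in[\underline c,\bar c]$ is private. He submits a bid $b_j\in[\underline c,\bar c]$.
\item \emph{Performance:} His mean job completion time $\rho_j\in[\underline\rho,\bar\rho]$ and mean time to failure $\beta_j\in[\underline\beta,\bar\beta]$ are unknown. From the history of the earlier jobs, the requester computes an upper index $\hat\rho_j^+$ and a lower index $\hat\beta_j^-$.
\item \emph{Capacity:} The most he may be given of the current job is
\begin{equation}\label{eq:cap}
a_j=\frac{1}{\hat\rho_j^+}\min\Bigl(D,\ \hat\beta_j^-\ln\frac1{1-\varepsilon}\Bigr).
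\end{equation}
\end{enumerate}
\end{enumerate}

\begin{remark}[Role of Learning]
Section~\ref{sec:one} uses only that the capacities are nonnegative numbers determined by the history. The distributions and the estimators play no part in it.
\end{remark}

\section{The Case of a Single Job}\label{sec:one}
Fix a job and the history before it, and hence the capacities. Write $s\prec j$ if $s$ precedes $j$ in increasing order of bids. Ties are broken by a fixed priority (Remark~\ref{rem:ties} removes this restriction).

For bookkeeping, we add a \emph{reserve worker} $n+1$ who has capacity $1$, bids $\bar c$ and is always ranked last. He receives nothing when the real workers can cover the job, as \cite{BPJN} implicitly assumes, so the mechanism is unchanged. Sums over workers include him unless restricted to $N$.

\subsection{Greedy Allocation}
In the order $\prec$, each worker takes as much of the remaining work as he can:
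\begin{equation}\label{eq:greedy}
x_j=\min\Bigl(a_j,\ 1-\sum_{s\prec j}x_s\Bigr).
\end{equation}
The shares sum to $1$ because of the reserve worker. The workers ahead of $j$ either use all their capacity or finish the job. Thus, writing $z^+=\max(z,0)$,
\begin{equation}\label{eq:g}
x_j=g_j\Bigl(\sum_{s\prec j}a_s\Bigr),\qquad\text{where } g_j(z)=\min\bigl(a_j,(1-z)^+\bigr)\text{ is nonincreasing.}
\end{equation}

\subsection{Payment Scheme}
Let $k$ be the last worker with a positive share. The \emph{externality} of $i\in N$ on a worker $j\ne i$ is defined recursively by
\begin{equation}\label{eq:ext}
e_{ij}=\begin{cases}
0&\text{if } k\prec i\text{ or } j\prec k,\\[2pt]
\min\Bigl(a_j-x_j,\ x_i-\sum_{s\prec j,\,s\ne i}e_{is}\Bigr)&\text{otherwise,}
\end{cases}
\end{equation}
and worker $i$ is paid
\begin{equation}\label{eq:pay}
p_i=\sum_{j\in N\setminus\{i\}}e_{ij}b_j+\Bigl(x_i-\sum_{j\in N\setminus\{i\}}e_{ij}\Bigr)\bar c .
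\end{equation}
These are equations (4) and (5) of \cite{BPJN}. The second line of \eqref{eq:ext} is their $Z_1$ for $j=k$, and their $Z_2$ for $k\prec j$, where $x_j=0$. As in their equation (8), a worker has no externality on himself.

The externality is meant to be the extra work that $j$ receives when $i$ is absent. We check that the recursion computes this.

\begin{lemma}\label{lem:ext}
Let $y$ be the greedy allocation with worker $i$ deleted. Then $e_{ij}=y_j-x_j$ for all $j\neq i$.
\end{lemma}
\begin{proof}
It suffices to show that the differences $y_j-x_j$ obey \eqref{eq:ext}. If $k\prec i$, then $x_i=0$ and deleting $i$ changes nothing. If $j\prec k$, then $x_j=a_j$, and so $y_j=a_j$ by \eqref{eq:g}. Otherwise $x_i+x_j+\sum_s x_s=1$, where $s$ ranges over $s\prec j$, $s\ne i$. With the same range of $s$,
\[
y_j-x_j=\min\Bigl(a_j,\ 1-\sum_s y_s\Bigr)-x_j=\min\Bigl(a_j-x_j,\ x_i-\sum_s(y_s-x_s)\Bigr).\qedhere
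\]
\end{proof}

\subsection{Properties of the Mechanism}
The following notions are those of \cite[Definitions 2--4]{BPJN}, where utility is likewise defined for a given job and history.

\begin{definition}[Utility]
The utility of worker $i$ is $u_i(b_i,b_{-i};c_i)=p_i-c_ix_i$, where $b_{-i}$ lists the bids of the other workers.
\end{definition}

\begin{definition}[DSIC and IR]
The mechanism is DSIC if $u_i(c_i,b_{-i};c_i)\ge u_i(b_i,b_{-i};c_i)$, and ex-post IR if $u_i(c_i,b_{-i};c_i)\ge0$, for every job, history and worker $i\in N$, and all costs and bids in $[\underline c,\bar c]$.
\end{definition}

\begin{theorem}\label{thm:main}
TD-UCB is DSIC and ex-post IR.
\end{theorem}
\begin{proof}
Fix $i$ and $b_{-i}$. Both $x$ and $y$ sum to $1$, so Lemma~\ref{lem:ext} gives $\sum_{j\ne i}e_{ij}=x_i$. The last term of \eqref{eq:pay} is therefore $e_{i,n+1}b_{n+1}$, and $u_i=\sum_{j\ne i}(y_j-x_j)(b_j-c_i)$.

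Let $A_j$ be the total capacity ahead of $j$, not counting worker $i$. By \eqref{eq:g}, $y_j=g_j(A_j)$, while $x_j$ equals $g_j(A_j+a_i)$ if $i\prec j$ and $g_j(A_j)$ otherwise. Hence
\begin{equation}\label{eq:key}
\boxed{\;u_i=\sum_{j\,:\,i\prec j}w_j\,(b_j-c_i),\qquad w_j=g_j(A_j)-g_j(A_j+a_i)\ge0.\;}
\end{equation}
No term $w_j(b_j-c_i)$ depends on $b_i$. The bid only decides which terms are summed. The bid $b_i=c_i$ includes every $j$ with $b_j>c_i$ and no $j$ with $b_j<c_i$. It therefore makes the sum as large as possible, and nonnegative.
\end{proof}

\begin{remark}[Ties]\label{rem:ties}
The theorem holds for any tie-breaking rule among the real workers, even one that depends on the bids. For whichever order is used, \eqref{eq:key} gives $u_i\le\sum_{j\ne i}w_j(b_j-c_i)^+$, with equality when $b_i=c_i$. This bound does not depend on the order of tied rivals. Indeed, $g_j(z)=\min(1,z+a_j)-\min(1,z)$, so the sum of $w_j$ over a block of tied rivals telescopes. It depends only on $a_i$, the capacity of the block, and the capacity of the rivals ahead of the block.
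\end{remark}

\section{The Case of Far-Sighted Workers}
Summing over jobs, Theorem~\ref{thm:main} shows that a truthful worker's total utility is nonnegative on every realization. Incentive compatibility cannot be summed in the same way, because a bid changes later capacities. We now show that it fails for total utility, contrary to the paragraph on future rounds that ends the proof in \cite{BPJN}.

\subsection{Learning $\beta_j$}
We recall the scheme of \cite[Section 4.1]{BPJN}. Each job in which $j$ is employed counts as an independent trial of a fixed duration $\delta$, which fails with probability $q_j=1-e^{-\delta/\beta_j}$. Each failure yields a sample, namely $\delta$ times the length of the run of successful trials before it. The samples $X_1,X_2,\dots$ are i.i.d.\ with mean $\delta/(e^{\delta/\beta_j}-1)$.

Until the first sample, $\hat\beta_j^-=\underline\beta$. With $s\ge1$ samples at job $t$, the lower index is that of Robust UCB with the truncated mean \cite{BCL}:
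\begin{equation}\label{eq:index}
\frac1s\sum_{r=1}^sX_r\,\mathbf 1\Bigl\{X_r\le\sqrt{vr/\ell_t}\Bigr\}-4\sqrt{v\ell_t/s}.
\end{equation}
Here $v$ bounds the second moment and $\ell_t$ is a fixed positive multiple of $\ln t$. We clip all indices to the known ranges of the parameters. (The paper \cite{BPJN} does not spell this out, but without clipping \eqref{eq:cap} can be negative.) The argument below also applies if the truncation in \eqref{eq:index} is omitted.

\subsection{A Profitable Underbid}
By underbidding, a worker may shut out a cheaper rival before the requester has learnt how reliable that rival is. The rival's capacity then stays low, and the underbidder is paid as though he were indispensable.

\begin{theorem}\label{thm:long}
There are an instance with two workers and a constant $\gamma>0$ with the following property. If worker~1 always bids truthfully, then a fixed false bid raises the expected total utility of worker~2 by at least $\gamma T/2-o(T)$.
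\end{theorem}
\begin{proof}
Take any $\varepsilon\in(0,1)$ and $\delta\in(0,1]$. Let $\underline\rho=\bar\rho=\ln\frac1{1-\varepsilon}$, $D=2\bar\rho$, $\underline\beta=1/2$ and $\beta_1=\beta_2=\bar\beta=2$. Then $a_j=\hat\beta_j^-\ge1/2$, and the samples have mean $\delta/(e^{\delta/2}-1)>1$. Draw the two workers' infinite sequences of trial outcomes in advance, independently.

Suppose that the two bids are distinct and stay fixed. The lower bidder is employed in every job, so his capacities depend only on his own trials. By the strong law of large numbers, his sample count satisfies $s/t\to1-e^{-\delta/2}>0$ almost surely. Hence the last term of \eqref{eq:index} tends to $0$. For any fixed $M$, all but $O(\ln t)=o(s)$ of the truncation levels are at least $M$. By the strong law again, the lower limit of \eqref{eq:index} is at least $\mathbb E[X_1\mathbf 1\{X_1\le M\}]$, which exceeds $1$ for large $M$.

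Thus the last job $\tau$ at which the lower bidder has capacity below $1$ is almost surely finite. After job $\tau$ the other worker is never employed. The law of $\tau$ does not depend on $T$, on the costs, or on which worker bids lower. Choose an integer $m$ with $\Pr(\tau\le m)\ge1/2$, and set
\[
\gamma=\tfrac12e^{-m\delta/2},\qquad[\underline c,\bar c]=[1,4],\qquad c_1=2,\qquad c_2=2+\gamma/2 .
\]

\emph{Truthful bid.} Worker~2 is ranked second. He earns at most $2$ per job, and nothing after job $\tau$. His expected total is at most $2\,\mathbb E[\min(\tau,T)]$, which is $o(T)$ by dominated convergence.

\emph{The bid $b_2=1$.} Worker~2 is ranked first. All his work is paid at rate $2$ or $4$, so he earns at least $-\gamma/2$ in every job. Consider the event that $\tau\le m$ and the first $m$ trials of worker~1 all succeed. By independence, it has probability at least $\gamma$. On this event worker~1 is employed at most $m$ times and never yields a sample, so $a_1=1/2$ throughout. In each job after the $m$-th, worker~2 then takes all the work and is paid $\frac12\cdot2+\frac12\cdot4=3$, earning $1-\gamma/2$. For $T\ge m$, his expected total is therefore at least
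\[
\gamma(T-m)-\gamma T/2=\gamma T/2-\gamma m.\qedhere
\]
\end{proof}

\section{Future Work}
We end with two questions.
\begin{enumerate}[label=\alph*),leftmargin=*]
\item If capacities are learnt only from work that is assigned and paid independently of the bids, then \eqref{eq:key} can be summed over the remaining jobs against any fixed bids of the rivals. This is the approach of explore-then-commit mechanisms \cite{BSS,DK,CFZ}. What is the least regret compatible with truthfulness over the whole horizon when jobs are divisible?
\item The example in Theorem~\ref{thm:long} uses two workers with nearly equal costs. Which separation conditions on the costs make the gain from manipulating TD-UCB sublinear in $T$?
\end{enumerate}

\end{document}
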